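# Trading Accumulative Delay for Foresight in Cognitive Radio Networks: Tight Bounds on Forced Terminations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Secondary users stall when licensed users take channels back, and a session that stalls too long in total is terminated. We ask how much extra delay tolerance makes up for not knowing the future. There are $J$ identical channels with arbitrary availability, and an infinite backlog of sessions with i.i.d. geometric lengths. The benchmark is a clairvoyant operator that knows all future availabilities, but not the session lengths, and may stall each session for $H$ slots. We give a deterministic online policy that never idles a channel and stalls each session for $O(H\epsilon^{-1}\log(2J/\epsilon))$ slots. Its expected number of terminations is at most $1+\epsilon$ times that of any non-idling clairvoyant policy, with no additive term. For $J^{-1/2}\le\epsilon\le1$ and long sessions, this order of delay is necessary for every non-idling online policy. For fine slots and long sessions, we also show that a constant factor $\nu>1$ in delay turns a small clairvoyant termination rate $p$ into a worst-case online rate between $p^{1-1/(\nu+1)+o(1)}$ and $p^{1-1/\nu-o(1)}$. Finally, we prove a tight square-root law for revenue when stalled users earn no reward.

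**Index Terms**—Admission control, accumulative delay, forced termination, competitive analysis, resource augmentation

## I. Introduction

A secondary network carries real-time sessions on channels that it may lose at any time. When channels run short, its operator must either stall some sessions or end them. Stalling is right if the shortage is brief. If the shortage lasts, stalling spends delay budget that will be needed later. We determine, up to constant factors, how much extra budget pays for this uncertainty.

Wang, Huang and Zhao [1] modeled the problem with an *accumulative* delay constraint and independent Markov ON/OFF channels. They formulated a Markov decision process (MDP), proposed threshold admission with largest-delay-first allocation and a rollout refinement, and evaluated both numerically. They gave no approximation ratio for the joint problem. Lyapunov methods give additive guarantees on time averages in cognitive networks [2] and under arbitrary channel sequences [3]. Such guarantees say little about rare terminations. Deadline scheduling has been studied with a fixed server [4], [5], and the value of future information in stochastic queues and loss systems [6], [7].

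The closest work comes from competitive analysis. Blum *et al.* [8] and Alon *et al.* [9] minimize rejections, with fixed capacities and requests that cannot wait. Choudhury *et al.* [10] control load and flow time by rejecting a fixed fraction of all jobs. Varying capacity appears in paging [11] and in the variable-processor cup game [12], where it raises the optimal backlog from logarithmic to linear in the number of tasks. We know of no earlier competitive bound on terminations under an accumulative delay constraint.

We keep the session model of [1] and allow any primary traffic. In the manner of resource augmentation [13], we compare an online policy of delay tolerance $D$ with a clairvoyant policy of tolerance $H$. The first two results concern policies that never idle a channel.

1. The worst-case tolerance needed for a termination ratio of $1+\epsilon$ is $D=\Theta(H\epsilon^{-1}\log J)$, for large $J$ and $J^{-1/2}\le\epsilon\le1$ (Propositions 2 and 4). The policy knows neither the channel statistics nor the mean session length. If an extra $\delta$ terminations per session are acceptable, $\log J$ can be replaced by $\log(2/(\epsilon\delta))$ (Proposition 1).
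2. With $D=\nu H$ for a constant $\nu>1$, the worst-case ratio is at least $J^{1/(\nu+1)-o(1)}$. With fine slots and long sessions, a small clairvoyant termination rate $p$ can be matched online by $p^{1-1/\nu-o(1)}$ (Propositions 3 and 4).
3. Suppose stalled users earn no reward, and a clairvoyant policy loses a fraction $\tau^2$ of the ideal revenue. Then an online policy with $D=O(H\log(1/\tau))$ loses $O(\tau)$. No larger tolerance improves this order in the worst case (Proposition 5).

Our policy combines exponential weights, as in [9], [14], with a rent-or-buy counter [15]. The potential in Proposition 1 is modeled on that of Aspnes *et al.* [14], and Appendix B uses level doubling in the manner of Azar *et al.* [16]. The new ingredients are a coupling of two systems that hold different users, an averaged form of that coupling, and a rare-event comparison that removes the additive term.

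Sections II and III give the model and the objectives. Section IV presents and analyzes the policy. Section V proves the lower bounds and treats revenue, and Section VI concludes.

## II. System Model

There are $J$ identical channels, of which $m_t\in\{0,\dots,J\}$ are available in slot $t$. The sequence $(m_t)$ is arbitrary but is not influenced by the secondary network. Our upper bounds hold for each fixed sequence, and hence for every random one.

The network starts empty and faces an infinite backlog of secondary users. In slot $t$ the operator observes $m_t$. It may then admit new users, who have delay $0$, and terminate users. It serves at most $m_t$ of those who remain. Every other user *stalls*, and its accumulative delay grows by one. Each served user completes and leaves with probability $\mu\in(0,1)$, independently of everything else. We write $q=1-\mu$.

This is the session model of [1] with $\mu=P_f$. There, a user is terminated only when its delay exceeds $D_{\max}$. An earlier termination can be carried out in that model by never serving the user again.

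## III. Problem Formulation

### A. The Policy Classes

**Definition 1.** A policy has *tolerance* $D$ if it never stalls a user whose delay is already $D$. It is *non-idling* if it serves $m_t$ users in every slot $t$. An *online* policy sees only the past and $m_t$. A *clairvoyant* policy also knows the whole sequence $(m_t)$. Either may be randomized, and neither knows future completions.

The *reference* is an arbitrary clairvoyant policy with integer tolerance $H\ge1$. Its quantities carry a star. The optimal policy of the MDP in [1] with $D_{\max}=H$ is one possible reference.

### B. The Objective Functions

Over slots $1,\dots,T$, let $Q$ count terminations, $A$ admissions, and $I$ available channel-slots left idle. Put $F^*=Q^*+I^*$. The spectrum can carry $S=\mu E\sum_tm_t$ sessions, and the expected number of completions is $S-\mu EI$. A policy that holds at most $J$ users therefore satisfies

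$$EA\le S+EQ+J.\tag{1}$$

A completion earns $R_c>0$ and a termination costs $C_q>0$. With $\chi=C_q/R_c$, the expected revenue is $R_c(S-\mu EI-\chi EQ)$. This is the objective of [1] with $R_t=0$. A reward $R_t$ per *served* slot is covered by replacing $R_c$ with $R_c+R_t/\mu$. Unlike [1], we pay nothing for stalled slots.

When $S\to\infty$, the *termination rate* and the *relative revenue loss* are

$$p=\limsup_{T\to\infty}\frac{EQ}{S},\qquad \lambda=\limsup_{T\to\infty}\frac{\mu EI+\chi EQ}{S}.$$

## IV. Analysis of Early Termination

### A. Control Policy

Suppose we fill every free channel, serve the largest delays first, and terminate only when forced. Let $m_1=J$, then $m_t=J-1$ for $JD$ slots, and then $m_t=0$ once. For small $\mu$, all $J$ users are likely to be lost, however large $D$ is. A reference with $H=1$ loses at most one. Terminations must therefore begin before the budget runs out.

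**Definition 2 (Early Termination Policy).** The parameters are $\beta\in(0,1]$ and weights $0\le w(0)\le\dots\le w(D)$. The policy keeps a counter $c\in[0,1]$, initially $0$. Let $d_i$ be the delay of user $i$. In a slot with $m$ available channels:

1. If $n<m$ users are present, admit one user for each of the $m-n$ free channels, independently with probability $\beta$.
2. Declare all users candidates. While there are more than $m$ candidates, examine a candidate $i$ of smallest delay.
   - If $d_i<D$ and $c+w(d_i)\le1$, stall $i$ and add $w(d_i)$ to $c$.
   - Otherwise, terminate a candidate of largest delay and reset $c$ to $0$.

   A stalled or terminated user is no longer a candidate.
3. Serve the remaining candidates.

Ties are broken by a fixed order. The policy has tolerance $D$, holds at most $J$ users, and takes $O(J\log J)$ operations per slot. For $\beta=1$ it is deterministic and non-idling.

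### B. Coupling with the Reference

We run the policy and the reference on one probability space. A user of the policy may have a *partner* in the reference system, and distinct users have distinct partners. A user without a partner is an *orphan*. Let $x$ be the number of orphans. Let $z_i\in[0,H]$ be the unspent delay budget of the partner of $i$, with $z_i=0$ for an orphan.

Each slot is accounted for in five steps.

- **(C1)** The reference makes its decisions for the slot. Users whose partners it terminates become orphans. The policy then admits users. They receive unpartnered reference users while any remain, and the rest become orphans.
- **(C2)** Let $\mathcal K$ be the set of users whose partners stall. Decrease $z_i$ by one for each $i\in\mathcal K$.
- **(C3)** The policy's terminations take place one at a time. If the terminated user has a partner and an orphan exists, one orphan *inherits* that partner.
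- **(C4)** Completions take place, as described below.
- **(C5)** The delays of the policy's stalled users increase.

For (C4), let $\mathcal V$ be the set of stalled users whose partners are served. If $\mathcal V\ne\emptyset$, the policy serves $m$ users, and at most $m-|\mathcal V|$ of them have served partners. So there is an injection $\sigma$ from $\mathcal V$ to the served users that have no served partner.

Give every served user of the policy an independent completion coin. A served partner of a served user copies that user's coin. The partner of $i\in\mathcal V$ copies the coin of $\sigma(i)$. If these two complete, $i$ inherits the partner of $\sigma(i)$, or its orphan status. All other served reference users get fresh coins. No coin is copied twice, so both systems have the correct law.

We use three properties of this coupling.

*Orphans.* Only (C1) increases $x$. Let $Y$ be the total number of orphans it creates. Suppose the policy starts a slot with $n<m$ users and the reference idles $\iota$ channels. Then at least $m-n-\iota$ reference users are unpartnered, so only the last $\iota$ admission trials can create orphans. Hence

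$$Y\le F^*,\qquad EY\le EQ^*+\beta EI^*.\tag{2}$$

*Inheritance.* In (C3) and (C4), a partner passes only from a departing user to a user of no larger delay. Thus neither step increases $\sum_iv(d_i)z_i$ for any nondecreasing $v\ge0$.

*The counter.* After (C1), number the users so that $d_1\le\dots\le d_n$. The policy stalls the first $s$ and terminates the last $k$, where $s+k=(n-m)^+$. Let $k_D$ count the terminated users of delay $D$, and put

$$W=\sum_{i\le s}w(d_i),\qquad P=\sum_{i\in\mathcal K}w(d_i).$$

For $a>0$ define $g(x,c)=\max(x,c)+a(x-c)^+$. This function is nondecreasing in $x$, and one new orphan raises it by at most $1+a$. Let $\Delta g$ be its change from the end of (C1) to the end of the slot. Lemma 1 in Appendix A shows that

$$k<x\ \Longrightarrow\ k+\Delta g\le-aW,\tag{3}$$

$$k\ge x\ \Longrightarrow\ |\mathcal K|\ge s\ \text{ and }\ k+\Delta g\le P+k_D.\tag{4}$$

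### C. Termination Ratios Close to One

Let $X_L$ be the number of users of the policy whose delay reaches $L$. Thus $X_0=A$.

**Proposition 1.** *Let $0<\epsilon\le1$, $\rho=1+\epsilon$, $\gamma=1+\epsilon/(\rho^2H)$ and $0\le L\le D$. Take $w(d)=\gamma^{d-D}/(\rho\epsilon H)$ for $d\ge L$, and $w(d)=0$ for $d<L$. Under the coupling, almost surely,*

$$Q\le\rho Y+\frac{\rho}{\epsilon}\gamma^{L-D}X_L.$$

*In particular, if $\beta=1$, $L=0$, $0<\delta<1$ and $D\ge(\rho^2H/\epsilon+1)\ln\frac{\rho}{\epsilon\delta}$, then $Q\le(1+\epsilon)F^*+\delta A$.*

*Proof:* Take $a=\epsilon$ and

$$\Phi=\rho\sum_iw(d_i)(z_i+\epsilon H)+g(x,c).$$

This potential is nonnegative and starts at $0$. Each orphan created in (C1) adds at most $\rho$. Since $z_i+\epsilon H\le\rho H$, a user that reaches delay $L$, by admission or by a stall, adds at most $\rho^2Hw(L)=(\rho/\epsilon)\gamma^{L-D}$. It remains to show that all other changes in a slot total at most $-k$.

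Consider the first term of $\Phi$. Losing a partner in (C1) does not increase it. Step (C2) lowers it by $\rho P$. By the inheritance property, (C3) and (C4) lower it by at least $\rho\epsilon Hw(D)k_D=k_D$. In (C5), a stalled user with $d_i\ge L$ raises it by at most $\rho^2H(\gamma-1)w(d_i)=\epsilon w(d_i)$. So we need

$$k+\Delta g-\rho P-k_D+\epsilon W\le0.$$

If $k<x$, this follows from (3). If $k\ge x$, then (4) bounds the left side by $\epsilon(W-P)$. In that case $W\le P$, because $|\mathcal K|\ge s$ and the stalled users have the $s$ smallest weights.

The last claim follows from (2) and $1/\ln\gamma\le\rho^2H/\epsilon+1$. ∎

The term $\delta A$ matters when terminations are rare. A good reference may lose sessions only with exponentially small probability, so no fixed $\delta$ gives a ratio. The following result removes this term.

**Proposition 2.** *For all $J,H\ge1$ and $0<\epsilon\le1$, there is a deterministic non-idling online policy with tolerance*

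$$D=O\!\left(\frac H\epsilon\log\frac{2J}{\epsilon}\right)$$

*such that, for every $\mu$, horizon, channel sequence and reference,*

$$EQ\le(1+\epsilon)\,E(Q^*+I^*).$$

*The implied constant is absolute.*

*Proof:* Use Proposition 1 with $\beta=1$ and with $\epsilon/2$ in place of $\epsilon$. For an integer $j\ge1$, set

$$L=(2j+1)H,\qquad D=L+\left\lceil\frac{\ln(8\cdot4^{j+1}/\epsilon^2)}{\ln\gamma}\right\rceil.$$

Then $D/H=O((j+\ln(2/\epsilon))/\epsilon)$. Hence some $j=O(\log(2J/\epsilon))$ satisfies $2^j>8(j+1)J^3D/H$. For this $j$, Lemma 2 in Appendix B gives $EX_L\le4^{j+1}EF^*$. Therefore

$$EQ\le\left(1+\frac\epsilon2\right)EF^*+\frac4\epsilon\cdot\frac{\epsilon^2}{8}\,EF^*=(1+\epsilon)EF^*.\qquad∎$$

### D. A Constant Factor in Tolerance

Proposition 1 requires weights that grow by a bounded factor over $H$ levels, because the reference can concentrate its unspent budget on a few users. To use steeper weights, we shuffle the partners and work with conditional expectations.

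**Proposition 3.** *Let $0<\eta\le1/8$, $\theta=e^{4\eta}$ and $\Gamma>1$. Assume fine slots and long sessions, in the sense that*

$$\ln\Gamma\le\eta H,\qquad \mu H\le\frac{\eta}{2\Gamma}.$$

*For every $D$, the policy with $\beta=1$ and suitable weights satisfies*

$$EQ\le\left(1+\frac{2\Gamma}{\eta}+\Gamma\ln\Gamma\right)EF^*+\Gamma^{1-D/(\theta H)}EA.$$

*Proof:* Put

$$h=\frac{\ln\Gamma}{\theta H},\qquad \kappa=e^h-1,\qquad \phi(y)=e^{h(y-D)},\qquad \Lambda=\Gamma\ln\Gamma.$$

Take $w(d)=\eta\kappa\phi(d)$ and $a=2\Gamma/\eta$. The assumptions give $h\le\theta h\le\eta$, and $h\le\kappa\le he^h$ always holds. Hence

$$1-e^{-\theta h}\ge\theta he^{-\theta h}\ge(1+2\eta)\kappa,\qquad \mu e^h\Lambda\le\tfrac12\eta e^{5\eta}h\le\eta\kappa.\tag{5}$$

Let $\mathcal G$ be the history of the policy's own system. It does not reveal the reference system or the partners. Define

$$\bar z_i=E[z_i\mid\mathcal G],\qquad y_i=d_i+\theta\bar z_i,\qquad \Psi=\sum_i\phi(y_i),$$

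$$\Phi=\Psi+E[g(x,c)+\Lambda x\mid\mathcal G].$$

Note that $\phi(d_i)\le\phi(y_i)\le\Gamma\phi(d_i)$. In (C1), an admission adds at most $\phi(\theta H)=\Gamma^{1-D/(\theta H)}$ to $\Psi$, and a new orphan adds at most $1+a+\Lambda$ to $g+\Lambda x$. By (2), it suffices to show that $E[k+\Delta\Phi\mid\mathcal G]\le0$ over the rest of the slot.

*The shuffle.* After (C1), permute the partners and orphan statuses among the policy's users. The permutation is drawn with fresh randomness from a law determined by $\mathcal G$. This changes neither system and leaves $x$ unchanged. It can move $\bar z$ to any point in the convex hull of its permutations, and we choose the point that minimizes $\Psi$.

After the shuffle, $d_i\le d_j$ implies $y_i\le y_j$. Otherwise $\bar z_i>\bar z_j$, and exchanging these two users' partners with a small probability would lower $\Psi$. With the shuffled values, put

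$$W'=\sum_{i\le s}\phi(y_i),\qquad P'=\sum_{i\in\mathcal K}\phi(y_i).$$

*Step (C2).* Let $f_i=\Pr(i\in\mathcal K\mid\mathcal G)$. The step replaces $y_i$ by $\tilde y_i=y_i-\theta f_i\ge d_i$. Convexity gives $e^{-\theta hf_i}\le1-f_i(1-e^{-\theta h})$. So $\Psi$ falls by at least $(1-e^{-\theta h})E[P'\mid\mathcal G]$.

*Steps (C3)–(C5).* A terminated user of delay $D$ removes at least $1$ from $\Psi$. Let $\mathcal G'$ be $\mathcal G$ together with the policy's coins for this slot. These coins are fresh, so revealing them does not change the conditional expectation of any earlier quantity.

For a surviving user $i$, let $d_i'\le D$ be its new delay. Let $\pi_i$ be the probability, given $\mathcal G'$, that it inherited in this slot. Its new $\bar z_i$ is at most $\min(H,\bar z_i-f_i+H\pi_i)$. On $[0,H]$, the function $z\mapsto\phi(d_i'+\theta z)$ has slope at most $\Lambda\phi(d_i')/H$. So the user's new term in $\Psi$ is at most

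$$\phi(\tilde y_i)+\mathbf 1_{\{i\le s\}}\kappa\phi(y_i)+\pi_i\Lambda\phi(d_i').$$

Each inheritance in (C3) lowers $x$ by one. Since $\phi(d_i')\le1$, the term $\Lambda x$ pays for these inheritances. In (C4), only stalled users inherit, each with probability at most $\mu$ given $\mathcal G$. They contribute at most $\mu e^h\Lambda W'$ in expectation.

Combining these bounds with (5), we find that $E[k+\Delta\Phi\mid\mathcal G]$ is at most the conditional expectation of

$$k+\Delta g-k_D-(1+2\eta)\kappa P'+(1+\eta)\kappa W'.$$

This expression is never positive. If $k<x$, use (3) and $aW\ge2\kappa W'$. If $k\ge x$, use (4), $P\le\eta\kappa P'$ and $W'\le P'$. The last inequality holds because $|\mathcal K|\ge s$ and $y$ is ordered like $d$. ∎

For example, fix $\nu>1$ and $\alpha>1/\nu$, and let $D\ge\nu H$. Choose $\eta$ so that $\theta/\nu<\min(\alpha,1)$. Suppose a non-idling reference has $p^*\le\bar p$, where

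$$H\ge\eta^{-1}\ln(1/\bar p),\qquad \mu H\le\eta\bar p/2.$$

Taking $\Gamma=\bar p^{-\theta/\nu}$ and using (1), we get

$$p\le\bar p^{\,1-\alpha}\tag{6}$$

for all sufficiently small $\bar p$.

## V. Performance Boundaries

The lower bounds in this section use channel processes driven by finite Markov chains. They hold even for randomized online policies that know the chain. Unlike in [1], the channels are correlated with each other.

### A. Termination Boundary

**Proposition 4.** *Let $J$ be large, let $H\ge1$, and let $\mu$ be sufficiently small in terms of the other parameters. In each case below, there are a channel process and a non-idling reference such that the claim holds for every non-idling online policy with tolerance $D$.*

*(a) Let $J^{-1/2}\le\epsilon\le1$. If $p\le(1+\epsilon)p^*+1/(J\ln J)$, then*

$$D\ge(1-o(1))\frac{H}{2\epsilon}\ln(\epsilon J),$$

*where $o(1)\to0$ as $J\to\infty$, uniformly in $H$ and $\epsilon$.*

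*(b) Fix $\nu\ge1$ and $0<\alpha<1/(\nu+1)$. Then $p^*\le1/J$, while $D\le\nu H$ implies $p\ge J^{\alpha-1}$.*

*Proof:* Let $1<y\le J$ and $1\le b\le\sqrt J$. Put $f(y)=\ln y-1+1/y$, $\zeta=1/\ln J$, and

$$K=\frac{(1-\zeta)HJ}{f(y)},\qquad i_0=\left\lceil\frac{3K}{\zeta J}\right\rceil,\qquad i_1=\left\lfloor\frac Kb\right\rfloor,\qquad N=i_1-i_0+1.$$

Since $K\ge J/(2\ln J)$, we have $K/J\le i_0\le5K\ln J/J$. It follows that $N=(1-o(1))K/b$ and

$$\ell:=\frac{K}{bN}\sum_{i=i_0}^{i_1}\frac1i=(1+o(1))\ln\frac Jb.$$

Assume $\mu J(N+1)\le1$.

The process consists of independent episodes. An episode opens with $T_0=\lceil\mu^{-1}\ln J\rceil+1$ slots in which $m=J$. A *squeeze* follows. Its slots are labeled $i=i_1,i_1-1,\dots,U$, with $U$ uniform on $\{i_0,\dots,i_1\}$, and slot $i$ has $m=J-\lfloor K/i\rfloor$. Each episode adds $J\ln J+O(1)$ to $S$.

*The reference.* In the last opening slot, it replaces every user with positive delay. This costs at most $Jq^{T_0-1}\le1$ terminations in expectation.

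Let $r=\lceil K/(yU)\rceil$. During the squeeze, the reference keeps $\max(m,J-r)$ seats filled. It terminates the occupant of any seat that closes, and it assigns stalls cyclically to the $J-r$ permanent seats. The total number of stalls is at most

$$\sum_{i\ge U}\left(\frac Ki-\frac K{yU}\right)^+\le\frac KU+Kf(y)\le\frac{\zeta J}3+(1-\zeta)HJ\le H(J-r).$$

The last step uses $r\le\zeta J/3+1\le2\zeta J/3$. So the reference has tolerance $H$, and its expected number of terminations per episode is at most

$$b\ell/y+2.\tag{7}$$

*An online policy.* Tag the $J$ users served in the last opening slot, and run the policy on the longest squeeze. Since the policy is online, its run for any $U$ is a prefix of this run. Let $Q_i$ count the tagged users terminated up to and including slot $i$. Let $C$ count those that complete, so that $EC\le\mu J(N+1)\le1$.

In slot $i$, at least $\lfloor K/i\rfloor-Q_i-C$ tagged users stall. In total they can stall at most $JD$ times. Summing over $i$ and dividing by $N$ gives

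$$EQ_U\ge b\ell-\frac{JD}N-2=b\ell-(1+o(1))\,bf(y)\frac DH-2.\tag{8}$$

Both bounds hold conditionally on earlier episodes, and episode lengths are bounded. They therefore carry over to long-run rates.

For (a), take $y=1+2\epsilon$ and $b=1/\epsilon$. Then (7), (8) and the hypothesis give

$$(1+o(1))f(y)\frac DH\ge\frac{\epsilon\ell}{1+2\epsilon}-8\epsilon.$$

From $\ln y\le(y-1/y)/2$ we get $f(y)\le2\epsilon^2/(1+2\epsilon)$. Hence $(1+o(1))D/H\ge(\ell-24)/(2\epsilon)$.

For (b), take $y=b=J^{\alpha'}$ with $\alpha<\alpha'<1/(\nu+1)$. Then (7) equals $(1-\alpha'+o(1))\ln J$, while (8) is at least $(1-(\nu+1)\alpha'-o(1))J^{\alpha'}\ln J$. Divide both by $J\ln J+O(1)$. ∎

Part (a) shows that the tolerance in Proposition 2 has the optimal order. For fixed $\epsilon$ and $J\ln J\approx1/\delta$, it also shows that an additive error $\delta$ requires $D\ge(1-o(1))\frac H{2\epsilon}\ln\frac1\delta$. Proposition 1 is within a factor of this that tends to $2$ as $\delta\to0$ and then $\epsilon\to0$. Part (b) shows that (6) fails for $\alpha<1/(\nu+1)$.

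### B. Revenue Boundary

For revenue, foresight has a second use: the reference can stop admitting shortly before a shortage. The online policy responds by filling free channels slowly.

**Proposition 5.** *Fix $\chi>0$ and $0<\tau\le1/2$.*

*(a) There is an online policy with tolerance $\lceil(4H+1)\ln(2/\tau)\rceil$ such that, on every channel process and for every reference, $\lambda^*\le\tau^2$ implies*

$$\lambda\le\big(1+(1+\chi)(6+4/\chi)\big)\tau.$$

*(b) For large $J$, any $D$, and sufficiently small $\mu$, there is a channel process on which a reference that never stalls has $\lambda^*\le\tau^2$, while every online policy with tolerance $D$ has $\lambda\ge\min(1,\chi)\,\tau/120$.*

*Proof:* (a) Use Proposition 1 with $\epsilon=1$, $L=0$ and $\beta=\mu/(\mu+\tau)$. It gives $Q\le2Y+\tau A$. By (1), $EQ\le4EY+2\tau(S+J)$. By (2),

$$EY\le\left(\frac1\chi+\frac1\tau\right)(\mu EI^*+\chi EQ^*).$$

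Thus $p\le(6+4/\chi)\tau$. Every admission trial yields either an admission or an idle channel-slot, so $\mu EI=\tau EA$. Hence $\lambda\le\tau(1+p)+\chi p$, which proves the claim.

(b) Let $N=\lceil1/\mu\rceil$ and $u=\lfloor\tau J/4\rfloor\ge\tau J/5$. Episodes are independent. Each has $N+U$ slots with $m=J$, where $U$ is uniform on $\{1,\dots,N\}$. A *dip* of $JD+1$ slots with $m=J-u$ follows. For small $\mu$, an episode adds between $J$ and $3J$ to $S$.

The reference fills all channels, except that it admits nobody in the last $t=\lceil\tau/(2\mu)\rceil$ slots before the dip. This adds at most $\mu^2Jt(t+1)/2\le\tau^2J/2$ to $\mu EI^*$. At the start of the dip, its population is binomial with mean at most $Je^{-\tau/2}\le J-u$. It terminates the excess over $J-u$, whose expectation is at most $\sqrt J$. So $\lambda^*\le\tau^2/2+\chi/\sqrt J\le\tau^2$.

Now consider an online policy in one of the last $U$ slots before the dip. Given its history, the dip begins in the next slot with probability at least $1/N$. There are two cases.

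- If it serves at most $J-u/2$ users, it incurs an idling loss of at least $\mu u/2$.
- Otherwise, tag the served users and suppose that the dip begins next. For small $\mu$, with probability at least $1/2$ no tagged user completes before the dip ends. The tagged users can stall at most $JD$ times, so in some slot of the dip none of them stalls. By then at least $u/2$ have been terminated. The expected loss charged to the current slot is thus at least $\chi u/(4N)$.

Since $EU\ge N/2$, the expected loss per episode is at least $\min(1,\chi)u/8$. Dividing by $3J$ completes the proof. ∎

## VI. Conclusions

For memoryless sessions on identical, fully used channels, a factor $\Theta(\epsilon^{-1}\log J)$ in accumulative delay replaces complete knowledge of future primary traffic, up to a factor $1+\epsilon$ in forced terminations, for $J^{-1/2}\le\epsilon\le1$. Largest-delay-first allocation with a single counter achieves this.

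Our guarantees compare different tolerances, so they do not solve the MDP of [1] at equal tolerance. It remains open whether Proposition 3 holds without its assumptions on $H$ and $\mu$, and where the exponent lies between $1/(\nu+1)$ and $1/\nu$.

## Appendix

### A. A Lemma for Propositions 1 and 3

**Lemma 1.** *Implications (3) and (4) hold in every slot.*

*Proof:* Let $c'$ be the counter at the end of the slot. Each termination removes an orphan while one exists, so (C3) leaves $x'=(x-k)^+$ orphans. Step (C4) cannot increase this number. Hence $\Delta g\le g(x',c')-g(x,c)$.

Suppose $k<x$. Then $x,x'\ge1$, and $k+\Delta g\le-a(k+c'-c)$. Each reset discards at most $1$ from the counter, so $c+W\le c'+k$. This proves (3).

Suppose $k\ge x$. At most $m$ of the $n-x$ partners are served, so $|\mathcal K|\ge s+k-x\ge s$. Therefore

$$P\ge W+(k-x)w(d_{s+1}),$$

where the last term is absent if $k=x$. Let $c_0=c$ if $x=0$, and $c_0=0$ otherwise. Then $g(x,c)\ge x+c_0$ and $g(x',c')=c'$.

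Consider the last $k-x$ terminations. The counter values they discard, together with $c'$, total at most $c_0+W$. Each of these terminations either removes a user of delay $D$ or discards more than $1-w(d_{s+1})$, since the examined user has index at most $s+1$. Thus

$$k-x-k_D+c'\le c_0+W+(k-x)w(d_{s+1})\le c_0+P,$$

which proves (4). ∎

### B. A Lemma for Proposition 2

**Lemma 2.** *Let $\beta=1$, $j\ge1$ and $D\ge L=(2j+1)H$. If $2^j>8(j+1)J^3D/H$, then for any weights,*

$$EX_L\le4^{j+1}EF^*.$$

*Proof:* The idea is that a delay of $L$ requires either a recent cost to the reference or an unusually long session. The probability of such a session is in turn controlled by the reference's expected cost.

*Step 1: Windows.* Put $B=J(D+1)$, and let $n_t$ be the policy's population after admission. In a run of slots with $n_t>m_t$, nobody is admitted, and each slot stalls or terminates someone. Such a run has length at most $B$. So every $B+1$ consecutive slots include one with $n_t=m_t$, and $n_1=m_1$. It follows that the number of stalls in slot $t$ is at most

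$$u_t=\max\{m_{t'}:\max(1,t-B)\le t'\le t\}-m_t\le J.$$

Cut the horizon from left to right into minimal intervals that have length at least $B$ and satisfy $\sum u_t>JH$. Call them *complete windows*, and let $\ell_v$ be the length of window $v$. Any remaining slots form a last, incomplete window. The windows depend only on the channel sequence. By minimality, every window satisfies

$$\sum u_t\le\max(JB,JH+J)=JB.$$

*Step 2: The reference's cost.* Extend complete window $v$ backward by $B$ slots, stopping at slot 1. With probability at least $q^{2J\ell_v}$, no reference user completes in the extended window.

On this event, the reference must terminate a user or idle a channel there. Suppose it does neither, so that nobody leaves. Among the users it holds in the extended window, take the $J$ admitted earliest, or all of them if there are fewer. In slot $t$ of the window, at least $m_t+u_t$ of these are present, so at least $u_t$ of them stall. That is more than $JH$ stalls in total, a contradiction.

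Each slot lies in at most two extended windows. Summing over complete windows gives

$$\sum_vq^{2J\ell_v}\le2EF^*.\tag{9}$$

*Step 3: Long sessions.* Put $M=2J+1$. Call a complete window $v\ge M$ *stale* if some user of the policy is present in every slot of windows $v-2J,\dots,v$.

There are at most $J$ candidates for this user, and each stalls at most $D$ times. Since $\ell_v\ge D+1$, the user must survive at least $\ell_{v-2J}+\dots+\ell_{v-1}$ served slots. By the arithmetic–geometric mean inequality,

$$\Pr(v\text{ is stale})\le J\prod_{v'=v-2J}^{v-1}q^{\ell_{v'}}\le\frac12\sum_{v'=v-2J}^{v-1}q^{2J\ell_{v'}}.$$

By (9), the expected number of stale windows is at most $2J\,EF^*$. Call a window *bad* if it is stale, or if the reference terminates or idles in it. The expected number of bad windows is at most $M\,EF^*$.

*Step 4: A large delay requires a recent bad window.* The lemma concerns only the two marginal laws, so we may modify the coupling. At the end of (C1), we give unpartnered reference users to orphans until one of the two kinds runs out.

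Put $R=(j+1)M+1$. The hypothesis on $j$ implies

$$RJB<2^jH.\tag{10}$$

Suppose some user reaches delay $L$ in window $v$, but none of windows $v-R,\dots,v$ is bad. Here and below, indices less than 1 are omitted. Let $\mathcal I_r$ be the union of windows $v-rM,\dots,v$. We need two facts.

First, for $r\le j$, every user present in $\mathcal I_r$ was admitted in $\mathcal I_{r+1}$. Otherwise window $v-rM-1$ would be stale.

Second, no slot of $\mathcal I_{j+1}$ has an orphan after (C1). Indeed, no orphan is created in windows $v-R,\dots,v$, which suffices if they start at slot 1. Otherwise, window $v-R$ together with the next slot includes a slot with $n_t=m_t$. The reference serves $m_t$ users in that slot, so every user of the policy receives a partner.

Put $L_r=L-2rH$. Let $N_r$ count the users whose delay is at least $L_r$ at some moment of $\mathcal I_r$. Then $N_0\ge1$. For $r<j$, follow

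$$Z=\sum_{i:\,d_i\ge L_{r+1}}z_i$$

through $\mathcal I_{r+1}$, starting after (C1) of its first slot.

Since $x=0$, (4) gives $|\mathcal K|\ge s$. The stalled users have the $s$ smallest delays. So (C2) lowers $Z$ by at least the number of stalls made at delay $L_{r+1}$ or more. Steps (C1), (C3) and (C4) do not increase $Z$. Each of the $N_{r+1}$ users adds at most $H$ to $Z$, either initially or on reaching delay $L_{r+1}$. Since $Z\ge0$, there are at most $HN_{r+1}$ such stalls in $\mathcal I_{r+1}$.

By the first fact, each of the $N_r$ users makes at least $2H$ of these stalls. Hence $N_{r+1}\ge2N_r$, and so $N_j\ge2^j$. Now $L_j=H$, so each of these $N_j$ users stalls at least $H$ times within $\mathcal I_{j+1}$. But $\mathcal I_{j+1}$ has at most $R$ windows, and thus at most $RJB$ stalls. This contradicts (10).

*Step 5: Counting.* At most $J$ users are carried into a window, and a user admitted during the window needs at least $H$ stalls to reach delay $L$. So at most $J+JB/H\le2JB/H$ users reach delay $L$ in any one window. By Step 4, each bad window accounts for at most $R+1$ windows in which this happens. Using (10) and $M\le R\le2^j$, we obtain

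$$EX_L\le\frac{2JB}{H}(R+1)M\,EF^*\le4^{j+1}EF^*.\qquad∎$$
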